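# Inverse Parametric Conic Programming with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse parametric programming seeks a convex problem whose optimal solution is a prescribed function of the parameter. Linear programs suffice for continuous piecewise affine functions, but for nonlinear functions the classical construction gives only an abstract convex hull. This paper replaces the hull by a small conic system. Let a continuous function on a polytope be evaluated by a real-number algorithm of cost $T$, which may branch, extract real roots of polynomials and call an exact second-order cone solver on data that it has computed. We prove that the function is the uniquely determined output part of the optimal solution of one parametric second-order cone program of size polynomial in $T$. The parameter enters only the constant terms, the feasible set is compact, and Slater's condition holds. The size counts real coefficients and depends on no condition number. The converse also holds, so the least size of such an inverse problem is polynomially equivalent to the least cost of evaluation. On compact semialgebraic sets, these programs recover exactly the continuous semialgebraic functions. Applications to control laws, to matrix functions and to the complexity of conic feasibility are given.

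**Keywords** Convex liftings · Inverse optimality · Parametric conic programming · Semialgebraic functions · Real-number complexity

## 1 Introduction

A parametric convex program defines a function, namely the map from the parameter to the optimizer. In linear model predictive control this function is the control law, and it is piecewise affine (PWA) [1]. Nonlinear controllers are usually defined by longer procedures. They evaluate a model, test conditions, and solve a sequence of convex subproblems, each built from the solution of the previous one.

The inverse problem asks whether such a function comes from a *single* convex program, and how large that program must be. Baes, Diehl and Necoara [2] settled existence for continuous functions. They lift the graph by a strictly convex function and take the convex hull. For continuous PWA functions, Hempel, Goulart and Lygeros [3] obtained linear programs from differences of convex functions. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [4] obtained them from polyhedral convex liftings, with one auxiliary variable.

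It is pointed out in [4] that the general result of [2] comes with neither a construction nor an account of the dimension. Remark 6.4 there adds that, even for a piecewise quadratic lifting, it is unclear whether quadratic constraints describe the hull. Later results show that describing a prescribed convex set is a real obstacle. Some convex semialgebraic sets have no semidefinite representation [5], and the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation [6].

We avoid this obstacle by building a convex set that may be larger than the hull but touches the paraboloid $z=\|x\|^2$ at the same points. The contributions are: 1) a conversion of any real-number algorithm with branches, root extractions and solver calls into one conic system with parameter-dependent coefficients; 2) a conversion of any such system, when it defines a continuous function on a compact semialgebraic set, into a compact and strictly feasible program with constant coefficients; 3) polynomial size bounds for both conversions.

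The main result reads as follows: *a continuous function on a polytope that can be evaluated at cost $T$, with calls to a second-order cone solver allowed, is recovered by one compact, strictly feasible parametric second-order cone program of size $T^{O(1)}$.* Only the function has to be continuous. The intermediate quantities of the algorithm may jump or be unbounded, and its subproblems need no constraint qualification. The theorem concerns exact representation with real coefficients, and makes no claim about numerical efficiency.

Simulation of computations by convex programs has a long history. Linear programs simulate Boolean circuits [7], and semidefinite programs compare the values of arithmetic circuits without branches [8]. Recently, polynomial-time optimization over a rational polytope was shown to give its support function as a difference of two small linear programs [9]. Several of our tools are also classical. Multiplying a system by one of its variables is the idea of lift-and-project methods [10]. Lemma 4.2 adapts Ramana's dual [11, 12]. The descent through boundedly many scales in Proposition 5.1 is in the spirit of [13] and of the witness sequences in [14].

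## 2 Notation and Definitions

The Euclidean and spectral norms are written $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The dual of a cone $\mathcal K$ is $\mathcal K^*$. A semialgebraic set has *degree at most* $\Delta$ if it is a finite Boolean combination of polynomial inequalities of degree at most $\Delta$. The lifting of a real number $a$ is

$$\Lambda(a)=\begin{bmatrix}1&a\\a&a^2\end{bmatrix}.$$

A *system of order* $b$ is a finite list of linear equations and of linear matrix inequalities (LMIs) with matrices of order at most $b$. We often write it as one block-diagonal LMI. Its *size* is the total number of parameters, variables, block entries and nonzero coefficients.

Throughout, $b\ge2$. A $2\times2$ LMI is a three-dimensional second-order cone constraint, and larger second-order cones decompose into these [15]. Optimization over systems of order 2 is therefore second-order cone programming (SOCP). All constants in $O(\cdot)$ are absolute.

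**Definition 2.1** An *algorithm of order* $b$ with input $x\in\mathbb R^d$ is a finite list of steps. Each step acts on the input and on earlier results, and is one of the following:

1. a real constant, a sum or a product;
2. a *feasibility call*, which takes the coefficients of a system of order $b$ and returns 1 if it is feasible and 0 otherwise;
3. a *solver call*, which takes such a system and a linear cost, and returns the first coordinate of the minimizers if they exist and agree in that coordinate, and 0 otherwise;
4. a *root call*, which takes the coefficients of a univariate polynomial and returns the number and the increasing list of its distinct real roots, padded with zeros (only zeros for the zero polynomial).

Some results are designated as outputs. The *cost* is the total number of inputs, outputs, steps and coefficients passed to calls.

The test $a>0$ is the feasibility call for $y\ge0,\ ay\ge1$. Division and square roots are solver calls of constant size. Every step is defined everywhere, so a branch is implemented by evaluating both alternatives and selecting one with a 0/1 test. In this way, real-number programs with bounded running time unroll into algorithms with polynomial overhead [14].

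**Definition 2.2** A *ray description* of $g:\Omega\to\mathbb R^m$ is a system $M(a,y)\succeq0$, affine in $a$ and linear in $y=(\lambda,v,w)$, with $\lambda\in\mathbb R$ and $v\in\mathbb R^m$, such that for every $a\in\Omega$:

- some solution has $\lambda=1$;
- every solution with $\lambda>0$ has $v=\lambda g(a)$.

We call $\lambda$ the *scale* and $v$ the *output*. The description is *bounded* if $g$ takes values in $[0,1]$ and the system includes $\|y\|_\infty\le\lambda$.

A ray description contains products $a_iy_j$, so it need not be jointly convex in $(a,y)$.

## 3 Problem Statement

### 3.1 Parametric Conic Programming Problems

We consider programs

$$\min_{y=(z,u,w)} z\quad\text{s.t.}\quad \mathcal A(y)+\mathcal B(x)\succeq0,\qquad Gy+G'x=h, \tag{1}$$

where $\mathcal A$ is linear, $\mathcal B$ is affine, $z\in\mathbb R$ and $u\in\mathbb R^m$. As in [4], the parameter $x$ affects only the constant terms. The feasible set is thus convex in $(x,y)$.

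**Definition 3.1** Program (1) *recovers* $f:X\to\mathbb R^m$ if, for every $x\in X$, the minimum is attained and all minimizers have $u=f(x)$. It is *regular* if its feasible set in $(x,y)$ is compact and, for every $x$ in a neighborhood of $X$, some $y$ satisfies the equations and makes all blocks positive definite.

The pair $(z,u)$ is then unique at the optimum. The auxiliary vector $w$ need not be.

### 3.2 Inverse Parametric Conic Programming Problems

There are some immediate necessary conditions.

**Proposition 3.1** *If a program of order $b$ and size $s$ recovers $f$, then an algorithm of order $b$ and cost $s^{O(1)}$ computes $f$. If the program is regular and $X$ is compact and semialgebraic, then $f$ is continuous and semialgebraic.*

*Proof:* For the first claim, compute the constant terms and make $m$ solver calls. For the second, $f$ is semialgebraic by quantifier elimination. The optimal value is convex and finite near $X$, hence continuous on $X$. The optimal pairs $(x,y)$ with $x\in X$ therefore form a compact set, and so does the graph of $f$. □

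**Problem statement:** Given an algorithm that computes a continuous function $f$ on a compact set, find a regular program of the same order that recovers $f$ and has size polynomial in the cost of the algorithm.

## 4 Convex Lifting of Algorithms

### 4.1 Existing Results on Semialgebraic Sets

We use two quantitative results. Neither bound depends on the number of defining polynomials. In both, $\Delta\ge2$.

**Theorem 4.1** ([16, Theorem 14.16]) *A coordinate projection of a semialgebraic subset of $\mathbb R^k$ of degree at most $\Delta$ has degree at most $\Delta^{O(k)}$.*

**Theorem 4.2** (Łojasiewicz inequality, in the effective form of [17]) *Let $g,h$ be continuous functions on a compact set $A\subset\mathbb R^k$. Suppose that $A$ and both graphs are semialgebraic of degree at most $\Delta$, and that $g$ vanishes wherever $h$ does. Then $|g|^L\le C|h|$ on $A$ for some constant $C$ and some positive integer $L\le\Delta^{O(k)}$.*

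Since $g$ is bounded, $L$ may be increased at the expense of $C$.

### 4.2 Products and Composition

A number that lies exactly on its lifting can multiply a variable through convex constraints.

**Lemma 4.1** *If $-H\preceq V\preceq H$, then $\ker H\subseteq\ker V$. In particular, for $H=\mu\Lambda(a)$ with $\mu\ge0$,*

$$-H\preceq\begin{bmatrix}w&p\\p&q\end{bmatrix}\preceq H\quad\Longleftrightarrow\quad |w|\le\mu,\ \ p=aw,\ \ q=a^2w. \tag{2}$$

*Proof:* If $H\xi=0$, the two inequalities give $\xi^\top V\xi=0$. Since $H+V\succeq0$, it follows that $(H+V)\xi=0$, so $V\xi=0$. For $\xi=(a,-1)^\top$ this says $V=w\Lambda(a)$, and the inequalities reduce to $|w|\le\mu$. □

Given a system $M(a,y)\succeq0$ and symmetric $2\times2$ matrices $H_i$, its *linearization* replaces each product $a_iy_j$ by a new variable $p$. This variable is subject to the left side of (2), with $H=H_i$ and $w=y_j$. The new system has constant coefficients and is jointly linear in the $H_i$ and its variables.

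Suppose $H_i=\mu_i\Lambda(a_i)$ for all $i$. Then every solution of the linearization solves $M(a,y)\succeq0$. Conversely, every solution of $M(a,y)\succeq0$ with $\|y\|_\infty\le\min_i\mu_i$ extends to the linearization.

**Proposition 4.1** *Let $a_1,\dots,a_d$ be the coordinates of $x\in X$. For $d<t\le n$, let $a_t$ be a function of some earlier $a_i$, with a ray description of order $b$ and size $s_t$ valid on all arguments that occur. Then any list of $m$ of the $a_t$, as a function of $x$, has a ray description of order $b$ and size $O(d+m+\sum_t s_t)$.*

*Proof:* Introduce variable matrices $H_t=\begin{bmatrix}\mu_t&p_t\\p_t&q_t\end{bmatrix}$ with $\mu_1\ge\dots\ge\mu_n\ge\lambda$. For $t\le d$, impose $p_t=x_t\mu_t$ and $q_t=x_tp_t$.

For $t>d$, take three copies of the description of $a_t$, linearized with the earlier $H_i$. Let their scale and output pairs be $(\mu_t,p_t)$, $(\lambda',v')$ and $(\lambda'',v'')$. Impose

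$$\lambda',\lambda''\ge\mu_t,\qquad \lambda'-\lambda''=p_t,\qquad q_t=v'-v''.$$

Finally, define each output as the linearized product $a_t\lambda$.

If $\lambda>0$, all scales are positive. By induction on $t$, we get $p_t=\mu_ta_t$ and $q_t=(\lambda'-\lambda'')a_t=\mu_ta_t^2$. Thus $H_t=\mu_t\Lambda(a_t)$, and the outputs are correct.

To find a solution with $\lambda=1$, proceed from $t=n$ down to $t=1$. Choose $\mu_t$ larger than the moduli of all variables chosen so far, and put $H_t=\mu_t\Lambda(a_t)$. For $t>d$, choose $\lambda',\lambda''$ as required and solve the three copies, which is possible by homogeneity. All the bounds in (2) then hold. □

### 4.3 Feasibility and Solver Calls

Calls without a constraint qualification require an exact dual. The next lemma is Ramana's construction [11], proved by facial reduction [12, 18]. We write the tangent spaces so that the order of the blocks does not increase.

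**Lemma 4.2** *Let $\mathcal K=\{y:\mathcal Ay\succeq0\}$, where $\mathcal A$ is linear with blocks of order at most $b$. Then $\mathcal K^*$ is a projection of a homogeneous system of order $b$ and polynomial size, whose coefficients are affine in those of $\mathcal A$.*

*Proof:* All matrices below have the block format of $\mathcal A$. Let $r$ be their total order, and let $E$ range over the matrix units of this format. Put $U_0=0$. For $i=1,\dots,r+1$, take symmetric matrix variables with

$$U_i\succeq0,\qquad -U_{i-1}\preceq V_{i,E}\preceq U_{i-1},\qquad Z_i=U_i+\sum_E\big(V_{i,E}E+E^\top V_{i,E}\big).$$

Require $\mathcal A^*Z_i=0$ for $i\le r$ and $\mathcal A^*Z_{r+1}=\ell$. We show that the feasible $\ell$ form $\mathcal K^*$.

Let $S=\mathcal Ay\succeq0$. If $\langle U_{i-1},S\rangle=0$, then $U_{i-1}S=0$, so $V_{i,E}S=0$ by Lemma 4.1. Hence $\langle Z_i,S\rangle=\langle U_i,S\rangle$. Induction gives $\langle U_i,S\rangle=0$ for $i\le r$, and then $\ell^\top y\ge0$.

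Conversely, let $\mathcal D_i$ be the convex cone of matrices $U_i$ obtainable from $i$ levels with $\mathcal A^*Z_1=\dots=\mathcal A^*Z_i=0$. These cones increase with $i$. Their common kernels $\mathcal N_i$ therefore satisfy $\mathcal N_{i+1}=\mathcal N_i$ for some $i\le r$. Fix this $i$, and choose $\bar U\in\mathcal D_i\subseteq\mathcal D_r$ with kernel $\mathcal N_i$. Let $Q$ be the orthogonal projector onto $\mathcal N_i$, and put $P=I-Q$. Let $\mathcal F$ be the cone of matrices $S\succeq0$ with range in $\mathcal N_i$. The preceding paragraph shows that $\mathcal K=\mathcal A^{-1}(\mathcal F)$.

Every $Z\in\mathcal F^*$ can be written as

$$Z=QZQ+PW+W^\top P,\qquad QZQ\succeq0,\qquad W=Z-\tfrac12ZP.$$

Expand $W=\sum_E w_EE$ and put $V_E=w_EP$. This exhibits $Z$ as an admissible level following $c\bar U$, for all large $c$.

Suppose that the image of $\mathcal A$ misses the relative interior of $\mathcal F$. Separation [19, Theorem 11.2] gives $Z\in\mathcal F^*$ with $\mathcal A^*Z=0$ and $QZQ\ne0$. Then $QZQ\in\mathcal D_{i+1}$, which contradicts $\mathcal N_{i+1}=\mathcal N_i$. So the image meets the relative interior, and $\mathcal K^*=\mathcal A^*\mathcal F^*$ [19, Corollary 16.3.2]. Taking $U_r=c\bar U$ finishes the proof. □

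**Proposition 4.2** *A feasibility or solver call of order $b$ can be replaced by polynomially many steps, each having a ray description of order $b$ and polynomial size.*

*Proof:* Constants and sums have obvious descriptions. The product $aa'$ is described by $w=a\lambda,\ v=a'w$.

For $\mathcal P=\{y:A_0+\sum_jy_jA_j\succeq0\}$, put

$$\mathcal K=\Big\{(y_0,y):\ y_0\ge0,\ \ y_0A_0+\sum_jy_jA_j\succeq0\Big\}.$$

By Lemma 4.2, the conditions

$$(v,y)\in\mathcal K,\qquad v\le\lambda,\qquad (v-\lambda,0)\in\mathcal K^*$$

form a system of the required type. They force $v=\lambda$ if $\mathcal P\neq\emptyset$, and $v=0$ otherwise. They are solvable with $\lambda=1$ in both cases, because $(-1,0)\in\mathcal K^*$ when $\mathcal P=\emptyset$. This describes the feasibility call.

A point $y\in\mathcal P$ minimizes $c^\top y$ if and only if $(-c^\top y,c)\in\mathcal K^*$. So the minimizers are the projection of a system $\mathcal O$ whose coefficients are affine in the data. Make one feasibility call for $\mathcal O$. Make another for two copies of $\mathcal O$ together with $y_1>y_1'$, written as $\begin{bmatrix}y_1-y_1'&1\\1&t\end{bmatrix}\succeq0$.

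These calls determine a bit $\beta$, equal to 1 exactly when minimizers exist and agree in $y_1$. Multiply all coefficients of $\mathcal O$ by $\beta$ and add $(1-\beta)y_1=0$. The resulting system is feasible and forces $y_1$ to be the answer of the solver call. Its homogenization is a ray description of that answer, as a function of the coefficients just computed. □

### 4.4 Root Calls

A nearby regular zero of a quadratic system is the exact solution of an SOCP. The argument combines the paraboloid lifting with a classical exact penalty.

**Lemma 4.3** *Let $F_i(y)=c_i+y_i+y^\top Q_iy$ for $i=1,\dots,n$, with $Q_i$ symmetric and $\|Q_i\|\le1$. If $F(y^*)=0$ and $\|y^*\|<1/(4\sqrt n)$, then $y^*$ is the unique minimizer of $\Phi(y)=\|y\|^2+\|F(y)\|_\infty$. It can be computed at cost $n^{O(1)}$ by an algorithm of order 2 without root calls.*

*Proof:* The function $\Phi$ is the maximum of the convex quadratics $y^\top(I\pm Q_i)y\pm(c_i+y_i)$. Its derivative at $y^*$ in a direction $h\ne0$ is at least $\|h\|_\infty-4\|y^*\|\|h\|>0$. This proves the first claim. Gaussian elimination writes each quadratic form as a nonnegative combination of squares, which turns the minimization into solver calls of order 2. □

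It remains to approach a polynomial root in a number of steps that does not depend on the separation of the roots. We start from the classical isolation by derivatives [20].

**Proposition 4.3** *A root call for degree at most $n$ can be replaced by an algorithm of order 2 and cost $n^{O(1)}$ without root calls.*

*Proof:* Write $|q|_1$ for the sum of the moduli of the coefficients of $q$, and put $K=(n+1)(2n)^n$. Lagrange interpolation at the points $i/n$ gives

$$|q|_1\le K\max_{[0,1]}|q|\qquad\text{whenever }\deg q\le n. \tag{3}$$

Treat the derivatives of the given polynomial in order of increasing degree. Degrees at most one are immediate. So let $\deg q\ge2$, and suppose that the real roots of $q'$ and $q''$ are known. Sort them together with $\pm R$, where $R$ is Cauchy's root bound for $q$, and test $q$ at these points. Each remaining root $t^*$ is the only root between two consecutive points at which $q$ has opposite signs.

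Test the midpoint of that interval. After a translation and possibly a reflection, the interval is $[0,\beta]$ and $0<t^*\le\beta/2$. Both $q$ and $|q'|$ are monotone on it, and $q'(t^*)\ne0$. Write $q=\sum_jc_jt^j$.

*Finding the scale.* Let $r>0$ solve $\sum_{j\ge1}|c_j|r^j=|c_0|$. It is obtained by a solver call: maximize $m_1$ subject to

$$m_0=1,\qquad m_j\ge0,\qquad m_j^2\le m_{j-1}m_{j+1},\qquad \sum_{j\ge1}|c_j|m_j\le|c_0|.$$

Indeed, the constraints imply $m_j\ge m_1^j$. Since $q(t^*)=0$, we have $r\le t^*$. Since $|q|\le|c_0|$ on $[0,t^*]$, inequality (3) gives $\sum_j|c_j|(t^*)^j\le K|c_0|$, and hence $t^*\le Kr$. Therefore $O(n\log n)$ bisections of $[0,\min(Kr,\beta)]$ give a point $\hat t$ with $|\hat t-t^*|\le r/(20nK)$.

*Finding the root.* We have $|q'|\le|q'(t^*)|$ on one of the intervals $[0,t^*]$ and $[t^*,2t^*]$. By (3), the polynomial $\varphi(\sigma)=q'(t^*+r\sigma)/q'(t^*)$ satisfies $|\varphi|_1\le K$, and $\varphi(0)=1$. Its translate $\hat\varphi(\sigma)=q'(\hat t+r\sigma)/q'(t^*)$ thus satisfies $|\hat\varphi|_1\le2K$ and $\hat\varphi(0)\ge1/2$. With $h=r/(4K)$, compute

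$$\frac{q(\hat t+h\sigma)}{hq'(\hat t)}=e_0+\sigma+\sum_{j\ge2}e_j\sigma^j .$$

The derivative of this polynomial is $\hat\varphi(\sigma/(4K))/\hat\varphi(0)$, so $\sum_{j\ge2}|e_j|\le1$. It has the root $\sigma^*=(t^*-\hat t)/h$, with $|\sigma^*|\le1/(5n)$. Now apply Lemma 4.3 to

$$F_1=e_0+y_1+\sum_{j\ge2}e_jy_1y_{j-1},\qquad F_j=y_j-y_1y_{j-1}\quad(2\le j\le n).$$

The zero $y_j^*=(\sigma^*)^j$ has norm at most $1/(5\sqrt n)$, so we obtain $t^*$ exactly. At most $n^2$ roots are computed in total. □

Propositions 4.1–4.3 together prove the following.

**Theorem 4.3** *A function computed by an algorithm of order $b$ and cost $T$ has a ray description of order $b$ and size $T^{O(1)}$. The description can be written down in polynomial time from the list of steps.*

## 5 Solution to Inverse Parametric Conic Programming Problems

We now turn a ray description into a regular program, under the following assumptions.

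**Assumption 5.1** *The function $f:X\to\mathbb R^m$ is continuous and has a ray description $M(x,y)=\sum_{j\ge0}y_jM_j(x)\succeq0$ of order $b$ and size at most $s$, where $y_0=\lambda$.*

**Assumption 5.2** *The set $X\subset\mathbb R^d$ is compact and semialgebraic of degree at most $2^s$.*

After rescaling, we may suppose that $\|f\|_\infty\le1$ and $\sum_j\|M_j(x)\|\le1$ on $X$.

The difficulty is that the solutions with $\lambda=1$ may be unbounded as $x$ varies. Then no fixed positive scale brings them all into a box. For $\tau\in[0,1]$, define the *residual*

$$\delta(x,\tau)=\min\{t\ge0:\ M(x,y)+tI\succeq0,\ \ y_0=\tau,\ \ \|y\|_\infty\le1\}. \tag{4}$$

It lies in $[0,1]$ and is Lipschitz in $x$, uniformly in $\tau$. For each $x\in X$ it vanishes for all small $\tau$. The key fact is that the residual itself leads to a suitable scale within $d+1$ rounds, however small that scale has to be.

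**Proposition 5.1** *Under Assumptions 5.1 and 5.2, there are $N_0\le2^{s^{O(1)}}$ and $\tau_1\in(0,1)$ such that, for every $N\ge N_0$ and every $x\in X$, the sequence*

$$\delta_k=\delta(x,\tau_k),\qquad \tau_{k+1}=(\tau_k\delta_k)^N \tag{5}$$

*has an index $k\le d+1$ with $\tau_k>0$ and $\delta_k=0$.*

*Proof: Step 1: a scale that suffices.* Express the LMI by principal minors. By Theorem 4.1, the set $\{(x,\tau)\in X\times[0,1]:\delta(x,\tau)=0\}$ is described by finitely many polynomials $P(x,\tau)$ of degree at most $D=2^{s^{O(1)}}$. Let $\mathcal C\subset\mathbb R[x]$ consist of their coefficients with respect to $\tau$, together with the constant 1. Put

$$\eta(x)=\min\{|c(x)|:\ c\in\mathcal C,\ c(x)\ne0\}.$$

The members of $\mathcal C$ are bounded on $X$. Hence there is $\gamma\in(0,1]$ such that, on $(0,\gamma\eta(x)]$, each nonzero $P(x,\cdot)$ has the sign of its lowest nonzero coefficient. Since $\delta(x,\tau)=0$ for small $\tau$, it follows that

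$$\delta(x,\tau)=0\qquad\text{for } x\in X,\ \ 0<\tau\le\gamma\eta(x). \tag{6}$$

*Step 2: a positive residual locates a polynomial value.* We claim that there are $C\ge1$ and $L\le2^{s^{O(1)}}$ with the following property. If $\tau>0$ and $\delta=\delta(x,\tau)>0$, then

$$C^{-1}(\tau\delta)^L\le|c(x)|\le C\tau\qquad\text{for some }c\in\mathcal C. \tag{7}$$

For nonempty $\mathcal S\subseteq\mathcal C$, let $X_{\mathcal S}$ be its common zero set in $X$. Put $\rho_{\mathcal S}(x)=\min\{1,\operatorname{dist}(x,X_{\mathcal S})\}$, which is 1 if $X_{\mathcal S}=\emptyset$. By Theorem 4.1, the graph of $\rho_{\mathcal S}$ has degree at most $2^{s^{O(1)}}$. Theorem 4.2 gives

$$\rho_{\mathcal S}(x)^L\le C_1\max_{c\in\mathcal S}|c(x)|\qquad\text{on }X, \tag{8}$$

with the same $L$ and $C_1$ for the finitely many $\mathcal S$. Let $C_2\ge1$ be a common Lipschitz constant on $X$ for all $c\in\mathcal C$ and all $\delta(\cdot,\tau)$.

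Given $x$ and $\tau$ as in the claim, take $\mathcal S=\{c:|c(x)|<2\tau/\gamma\}$. It is nonempty by (6). Suppose that $\rho_{\mathcal S}(x)<\tau\delta/C_2$. Then some $\bar x\in X_{\mathcal S}$ has $C_2\|x-\bar x\|<\tau\delta$. At $\bar x$, the members of $\mathcal S$ vanish, and all other members of $\mathcal C$ have modulus at least $\tau/\gamma$. By (6), $\delta(\bar x,\tau)=0$. The Lipschitz bound now gives $\delta<\tau\delta$, which is impossible. Hence $\rho_{\mathcal S}(x)\ge\tau\delta/C_2$, and (8) yields (7).

*Step 3: at most $d$ such values can be widely separated.* Put $\nu=((d+1)D)^d+1$. For any $c_1,\dots,c_{d+1}\in\mathcal C$, consider the $\nu^{d+1}$ products $\prod_kc_k^{\alpha_k}$ with $0\le\alpha_k<\nu$. They lie in a space of dimension at most $((d+1)D\nu)^d<\nu^{d+1}$. So there is an identity $R(c_1,\dots,c_{d+1})=0$, where $R\ne0$ has degree less than $\nu$ in each variable. Fix one such $R$ for each of the finitely many tuples.

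Set $N_0=d\nu L+1$ and $\varepsilon=C^{d\nu+1}\tau_1$. Choose $\tau_1$ so small that $\varepsilon<1$ and that, for each $R$, the number $\varepsilon|R|_1$ is smaller than the modulus of every nonzero coefficient of $R$.

Suppose that the proposition fails at $x$. Then $\tau_k\delta_k>0$ for all $k\le d+1$. Choose $c_k$ by (7) and put $\xi_k=|c_k(x)|>0$. Then $\xi_1\le\varepsilon$ and

$$\xi_{k+1}\le C(\tau_k\delta_k)^N\le C\tau_1(C\xi_k)^{d\nu}=\varepsilon\,\xi_k^{d\nu}.$$

Order the exponents of the corresponding $R$ lexicographically, with the last coordinate most significant. Let $\alpha$ be the least one and $\alpha'$ any other. Let $j$ be the last position where they differ. If $j=1$, then $\xi^{\alpha'}/\xi^\alpha\le\xi_1\le\varepsilon$. If $j>1$, then $\xi^{\alpha'}/\xi^\alpha\le\xi_j/\xi_{j-1}^{d\nu}\le\varepsilon$. Thus the term with exponent $\alpha$ exceeds all the others combined in modulus. This contradicts $R(c_1(x),\dots,c_{d+1}(x))=0$. □

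The next lemma shows that (5) can be evaluated inside a box.

**Lemma 5.1** *The residual on $X\times[0,1]$ has a bounded ray description of order $b$ and size $O(s)$. The product on $[0,1]^2$ has one of constant size.*

*Moreover, take any bounded description of a function $g$, and linearize two copies with $H_i=\Lambda(a_i)$, where $a\in\Omega$. Give the first copy scale 1 and output $p$, and the second scale $p$ and output $q$. The resulting system is feasible and forces $\begin{bmatrix}1&p\\p&q\end{bmatrix}=\Lambda(g(a))$.*

*Proof:* By the minimax theorem,

$$\delta(x,\tau)=\max_{Z\succeq0,\ \operatorname{tr}Z\le1}\Big(-\tau\langle Z,M_0(x)\rangle-\sum_{j\ge1}|\langle Z,M_j(x)\rangle|\Big),$$

where $Z$ has the block format of $M$. Consider the following system with scale $\omega$ and output $t$, in which every variable is also bounded by $\omega$ in modulus:

$$\begin{gathered}y_0=\tau\omega,\qquad M(x,y)+tI\succeq0,\qquad Z\succeq0,\qquad\operatorname{tr}Z\le\omega,\\ g_j=\langle Z,M_j(x)\rangle,\qquad h_j\ge|g_j|,\qquad 0\le t\le-\tau g_0-\sum_{j\ge1}h_j.\end{gathered} \tag{9}$$

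For $\omega=1$ it forces $t=\delta(x,\tau)$. Optimal primal and dual points satisfy it, including the bounds, by the normalization of $M$. The description of the product in Proposition 4.2 also remains solvable when the bounds are added.

For the last claim, all variables of both copies are bounded by 1, so the linearization is exact. The first copy gives $p=g(a)$ and the second gives $q=p\,g(a)$. The latter also holds for $p=0$, since all variables of that copy then vanish. □

We call this construction *lifting* $g$. It remains to read off $f(x)$ without knowing which round succeeds. This is where continuity is used. Consider the compact set of triples $(x,y,t)$ with

$$x\in X,\qquad \|y\|_\infty\le1,\qquad \lambda\ge0,\qquad t\in[0,1],\qquad M(x,y)+tI\succeq0 .$$

On it, the continuous function $\|\lambda^2f(x)-\lambda v\|_\infty$ vanishes whenever $t=0$. The graph of $f$ is a projection of the solutions with $\lambda=1$ and $t=0$, so it has degree at most $2^{s^{O(1)}}$. By Theorem 4.2, there are $C_0$ and a power of two $N$, with $N_0\le N\le2^{s^{O(1)}}$, such that on this set

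$$\|\lambda^2f(x)-\lambda v\|_\infty\le C_0\,t^{1/N}. \tag{10}$$

---

**Algorithm 1** Construction of the inverse problem

*Input:* The ray description $M$ and the constants $\tau_1,N,C_0$.
*Output:* A program of the form (1).

1. Impose $H_i=\begin{bmatrix}1&x_i\\x_i&z_i\end{bmatrix}\succeq0$ for $i\le d$. Take the cost $z=\sum_iz_i$.
2. Start from the constant matrix $\Lambda(\tau_1)$. For $k=1,\dots,d+1$, lift $\delta_k$, and then lift $\tau_{k+1}$ by $1+\log_2N$ products. Each lifting is linearized with the matrices produced earlier. Let $v^{(k)}$ be the $v$-part of $y$ in the first copy of (9) in round $k$.
3. For each $k$, impose
$$\|\tau_k^2u-\tau_kv^{(k)}\|_\infty\le C_0r_k,\qquad r_k^N\le\delta_k. \tag{11}$$
Express the products by (2), using the lifting of $\tau_k$. Express the power by $\log_2N$ blocks of order 2.
4. Bound $x$ and all variables in modulus by a constant $R>1+\max_{x\in X}\|x\|^2$.

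---

**Theorem 5.1** *Under Assumptions 5.1 and 5.2, $f$ is recovered by a regular program of order $b$ and size $s^{O(1)}$, whose optimal value on $X$ is $\|x\|^2$. There are $C,\theta>0$ such that all feasible points with $x\in X$ satisfy*

$$\|u-f(x)\|\le C\,(z-\|x\|^2)^\theta. \tag{12}$$

*Proof:* The program of Algorithm 1 has polynomial size and a compact feasible set, on which $z\ge\|x\|^2$.

Fix $x\in X$. Equality $z=\|x\|^2$ holds exactly when $H_i=\Lambda(x_i)$ for all $i$. In that case, Lemma 5.1 shows inductively that step 2 is feasible and forces the exact liftings of the numbers in (5). By (10), the point $u=f(x)$ satisfies every constraint (11), with $r_k=\delta_k^{1/N}$. The bounds of step 4 hold as well. So the optimal value is $\|x\|^2$.

By Proposition 5.1, some round has $\tau_k>0$ and $\delta_k=0$. In that round $v^{(k)}=\tau_kf(x)$ and $r_k=0$. Hence (11) forces $u=f(x)$ at every minimizer.

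We next arrange strict feasibility. Replace $x$ in the constraints by a new variable $x'$, and multiply all constant terms by a new variable $\omega\in[0,1]$. Add the constraint $\|x-x'\|_\infty\le(1-\omega)R$, and add $(1-\omega)(dR^2+1)$ to the cost. By convexity of $\|\cdot\|^2$, the new cost is at least $\|x\|^2+1-\omega$. For $x\in X$, the minimizers thus have $\omega=1$ and are otherwise unchanged. The feasible set is still compact. It now projects onto $[-R,R]^d$, which contains $X$ in its interior.

Each block $A$ has a constant range on the relative interior of the feasible set, and this range contains its range at every feasible point. Let the columns of $P$ be an orthonormal basis of it. Replace $A\succeq0$ by $P^\top AP\succeq0$ and $A(I-PP^\top)=0$. The feasible set is unchanged, and the new blocks are positive definite on its relative interior. That relative interior projects onto $(-R,R)^d$, so the program is regular.

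Finally, name the new cost $z$. Theorem 4.2, applied on the feasible points with $x\in X$, gives (12). □

We can now determine the size of the inverse problem and the class of functions for which it is solvable.

**Theorem 5.2** (Complexity) *Let $f$ be continuous on $X$ and computed there by an algorithm of order $b$ and cost $T$. Let $X$ be a polytope or, more generally, a compact semialgebraic set of degree at most $2^T$. Then $f$ is recovered by a regular program of order $b$ and size $T^{O(1)}$ that satisfies (12).*

*In particular, for continuous functions on polytopes, the least size of a regular SOCP recovering $f$ and the least cost of an algorithm of order 2 computing $f$ are polynomially equivalent.*

*Proof:* Combine Theorems 4.3 and 5.1 with Proposition 3.1. □

**Theorem 5.3** (Invertibility) *A function on a compact semialgebraic set is recovered by a regular SOCP if and only if it is continuous and semialgebraic.*

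*Proof:* Necessity is Proposition 3.1. For sufficiency, describe the graph of a component $f_j$ by polynomials $P(x,t)$. For fixed $x$, the value $f_j(x)$ is a root of some nonzero $P(x,\cdot)$, since otherwise the description would also accept nearby values of $t$. An algorithm of order 2 can compute all these roots and test the description at each. Apply Theorem 5.2 with $T$ large enough. □

Without continuity, regularity must be given up, and blocks of order 3 may be needed.

**Theorem 5.4** *A function computed on any set $X\subseteq\mathbb R^d$ by an algorithm of order $b$ and cost $T$ is recovered by a program of order $\max(b,3)$ and size $T^{O(1)}$, not necessarily regular. The function $f(x)=1/x$, $f(0)=0$, on $[-1,1]$ is recovered by no program of order 2.*

*Proof:* Take the description of Theorem 4.3, set $\lambda=1$ and $u=v$, and use step 1 of Algorithm 1. Replace each product $x_iy_j$ by a variable $p$ subject to

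$$\begin{bmatrix}1&x_i&y_j\\x_i&z_i&p\\y_j&p&q\end{bmatrix}\succeq0 .$$

When $z_i=x_i^2$, the vector $(x_i,-1,0)^\top$ lies in the kernel, which forces $p=x_iy_j$. Conversely, $p=x_iy_j$ and $q=y_j^2$ are then feasible. This proves the first claim.

Suppose that a program of order 2 recovers the stated $f$. Its value $V$ is convex and finite on $[-1,1]$, hence bounded near 0. Let $\Pi$ be the projection of its feasible set onto $(x,z,u)$. Consider triples consisting of:

- a set $S\subseteq\mathbb R^k$ given by $2\times2$ LMIs and weak or strict linear inequalities;
- a linear map $\pi$ with $\pi(S)\subseteq\Pi$;
- a semialgebraic curve $\zeta$ in $S$ with $\pi\zeta(x)=(x,V(x),1/x)$ for small $x>0$.

Such a triple exists by semialgebraic selection. Take one with $k$ minimal, and let $e=\lim_{x\downarrow0}\zeta(x)/\|\zeta(x)\|$. Since $\|\zeta(x)\|\to\infty$, the linear part of each constraint is positive semidefinite at $e$. Hence $S+e\subseteq S$. The vector $\pi e$ is a multiple of $(0,0,1)$, and uniqueness of the optimal $u$ forces $\pi e=0$.

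Keep the constraints whose linear part vanishes at $e$, and delete those where it is positive definite. For any other block $A$, choose a basis in which that linear part is $\operatorname{diag}(\alpha,0)$ with $\alpha>0$. Replace the block by $A_{22}>0$ or by $A_{22}=A_{12}=0$, whichever holds on $\zeta(x)$ for all small $x$.

The new set contains the curve for small $x$ and is invariant along $e$. Each of its points enters $S$ when moved far enough along $e$, so its image still lies in $\Pi$. Passing to the quotient by $e$ contradicts the minimality of $k$. □

*Remark 5.1* In the regular program, the constants $\tau_1,C_0$, the scaling factors and the bases used for strict feasibility depend on the instance. We have bounded neither their bit length nor the time needed to find them. They affect the values of the coefficients, but not the size bound.

## 6 Applications

### 6.1 Optimal Control

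Consider a nonlinear predictive controller for a polynomial or rational model. Suppose that it performs a bounded number of sequential quadratic programming iterations, with convex subproblems having unique solutions and with a bounded line search. This is an algorithm of order 2, of cost polynomial in the model size, the horizon and the iteration bounds. The two-step formulation of [4, Theorem 6.1] extends to such controllers whenever the resulting law is continuous.

**Corollary 6.1** *Let a continuous control law on a polytope be computed by an algorithm of order 2 and cost $T$. Then it is the unique first input of a two-step optimal control problem with a linear prediction model, a linear cost and second-order cone constraints of size $T^{O(1)}$, auxiliary variables included.*

*Proof:* In the program of Theorem 5.2, read $u$ as the first input and $(z,0,\dots,0)$ as the second. Predicted states do not enter the constraints, so any linear model can be used. □

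As in [4], the second input is artificial. Laws defined by equations, and not by a finite computation, are covered once they can be approximated.

**Corollary 6.2** *Let $X$ be a polytope. Let $G(x,\cdot):\mathbb R^n\to\mathbb R^n$ be quadratic, with quadratic parts of spectral norm at most 1. Let $f$ be continuous on $X$, with $G(x,f(x))=0$ and $\|\partial_yG(x,f(x))^{-1}\|_{\infty\to\infty}\le\kappa$. Suppose that an algorithm of order 2 and cost $T$ computes the coefficients of $G(x,\cdot)$ and a point $\hat y$ with $\|\hat y-f(x)\|\le1/(10\kappa\sqrt n)$. Then a regular SOCP of size $T^{O(1)}$ recovers $f$ exactly.*

*Proof:* In the $\infty\to\infty$ norm, $J=\partial_yG(x,\hat y)$ is within $1/(5\kappa)$ of the Jacobian at $f(x)$. Hence $J^{-1}$ has norm at most $2\kappa$. The map $F(h)=2\kappa J^{-1}G(x,\hat y+h/(2\kappa))$ therefore has the form required in Lemma 4.3. Its zero $2\kappa(f(x)-\hat y)$ has norm at most $1/(5\sqrt n)$. So $f$ is computed exactly at polynomial cost, and Theorem 5.2 applies. □

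### 6.2 Matrix Functions

For $n\ge3$, the positive semidefinite cone has no second-order cone representation of any size [6]. The projection onto it nevertheless has a small inverse problem.

**Corollary 6.3** *On $n\times n$ matrices with entries in $[-1,1]$, regular SOCPs of size $n^{O(1)}$ recover the spectral radius. On the symmetric ones, they also recover the largest eigenvalue and the Frobenius projection onto the positive semidefinite cone.*

*Proof:* These functions are continuous, and characteristic polynomials have polynomial arithmetic cost. The squared spectral radius of $A$ is the largest real eigenvalue of $A\otimes A$. For symmetric $A$, the projection is $q(A)$, where $q$ interpolates $\max(t,0)$ at the distinct eigenvalues. Root calls give these eigenvalues, and Theorem 5.2 applies. □

### 6.3 Complexity of Conic Feasibility

The next result extends the reduction of [8] from arithmetic circuits to computations with branches and adaptive oracle calls.

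**Corollary 6.4** *In the real-number model of [14], every decision problem solvable in polynomial time with an oracle for SOCP feasibility has a polynomial-time many-one reduction to SOCP feasibility. The same holds with semidefinite feasibility in both places. In particular, SOCP feasibility is $\mathrm P_{\mathbb R}$-hard.*

*Proof:* Unroll the machine into an algorithm with output in $\{0,1\}$, padding its queries to a common format. Write down the description of Theorem 4.3, substitute the input, and add $\lambda=v=1$. The resulting system is feasible exactly when the machine accepts. □

## 7 Illustrative Examples

### 7.1 A Law with a Vanishing Denominator

On $[-1,1]^2$, let $f(x)=x_1^2x_2/(x_1^2+x_2^2)$ and $f(0)=0$. With $H_i$ as in Algorithm 1, minimize $z_1+z_2$ subject to

$$-H_i\preceq\begin{bmatrix}u&p_i\\p_i&q_i\end{bmatrix}\preceq H_i\ \ (i=1,2),\qquad -H_1\preceq\begin{bmatrix}x_2&p_3\\p_3&q_1+q_2\end{bmatrix}\preceq H_1,\qquad u^2\le z_2 .$$

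When $z_i=x_i^2$, Lemma 4.1 reduces these seven cone constraints to $(x_1^2+x_2^2)u=x_1^2x_2$ and $|u|\le|x_2|$. Their only solution is $u=f(x)$. The last constraint plays the role of (11): it is valid everywhere, and it determines $u$ where the division gives no information.

### 7.2 Nested Square Roots

The exponent in (12) cannot be bounded away from zero. On $[0,1]$, the function $f(x)=x^\alpha$ with $\alpha=2^{-n}$, $n\ge1$, has cost $O(n)$. Take any program (1) that recovers it with optimal value $x^2$, and average its optimal points at $0$ and $2x$. This gives a feasible point at $x$ with

$$z-x^2=x^2,\qquad |u-f(x)|=(1-2^{\alpha-1})\,x^\alpha .$$

Hence $\theta\le2^{-n-1}$.

## 8 Conclusions

For continuous functions on polytopes, a single regular parametric SOCP is as expressive, up to polynomial size, as real-number computation with branches, root extractions and SOCP subproblems. The lifting onto the paraboloid makes products and compositions convex. A sequence of at most $d+1$ residuals then removes the unbounded variables.

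Two questions remain open here. The first is whether Lipschitz functions admit inverse problems of polynomial size with a fixed exponent in (12). The second is whether semidefinite solver calls can be replaced by second-order cone calls at polynomial cost.
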